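# The Price of a Rolling Budget: Minimax Rates over the K-Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Liakopoulos et al. (2019) compare an online agent with the best action that balances an adversarial budget on every window of $K$ rounds. The agent itself has to balance the budget only once, at the horizon $T$. We determine what is achievable when the agent is also charged for overspending on windows, of any length $W\in[K,T]$, and the comparator obeys both rules. Let $n=\lfloor T/W\rfloor$, let $d$ be the dimension, and let $r$ be the distance from $W$ to the nearest multiple of $K$. For convex Lipschitz functions, full information and known $K,W,T$, the minimax size of regret and overspending is
$$\sqrt T+\sqrt n\,\min\Big\{W,\;K+r\sqrt{\min\{d,n\}}\Big\}$$
up to a factor $O(\log^2T)$. Divisibility therefore has a polynomial effect. In high dimension, lengthening $W$ by a vanishing fraction can raise the rate from $T^{1/2}$ to $T^{3/4}$. At $W=T$, the balanced guarantee $K^{1/3}T^{2/3}$ of Liakopoulos et al. improves to $\tilde O(\sqrt T+K)$. For $K\ge2$ and the worst $W$ and $d$, that same order $K^{1/3}T^{2/3}$ is a lower bound for every algorithm. For $d\ge2$, the lower bounds hold in linear ad placement with all prices known in advance.

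## 1. Introduction

Suppose an advertiser spreads its bids over $d$ websites whose traffic follows a weekly cycle. A sensible fixed strategy overspends on some days and underspends on others, yet stays within budget over any seven consecutive days. The advertiser would like to do nearly as well as the best such strategy. Its finance department, however, checks the spending of the last month, and it does so every day. Money saved in January cannot excuse an overrun in June.

Formally, an agent chooses $x_t$ in round $t$, suffers a loss $f_t(x_t)$, and exceeds its per-round allowance by a signed amount $g_t(x_t)$. Its task is the online problem
$$\text{minimize }\sum_{t=1}^Tf_t(x_t)\qquad\text{subject to }\sum_{t\in I}g_t(x_t)\le0\ \text{ for every window $I$ of $W$ rounds.}\tag{1}$$
The comparator is a fixed action that balances the budget on every window of $K\le W$ rounds.

The case $W=T$ is the $K$-benchmark problem of Liakopoulos et al. (2019). Their algorithm COLD has regret $O(KT/V+\sqrt T)$ and final overspending $O(\sqrt{VT})$, for a tunable $V$. The best common bound on the two is $O(K^{1/3}T^{2/3})$. One can try to improve this result by lowering the bounds, or by holding the agent to a standard closer to that of its comparator. We settle both directions together, up to logarithmic factors. The answer depends on whether the month is a whole number of weeks.

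| Paper | Comparator's windows | Agent's windows | Regret | Overspending |
|---|---|---|---|---|
| Mannor et al. (2009) | $T$ | $T$ | $\Omega(T)$ | if $o(T)$ |
| Liakopoulos et al. (2019) | $K$ | $T$ | $O(\sqrt T+KT/V)$ | $O(\sqrt{VT})$ |
| Sinha & Vaze (2024) | $1$ | $1$ | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| This paper | $K$ | $W$ | $O(\sqrt T)$ | $\tilde O(\Gamma')$ |
| This paper | $K$ and $W$ | $W$ | $O(\sqrt T)$ | $\tilde O(\Gamma)$ |

*Table 1. Results for adversarial convex constraints. The rates $\Gamma,\Gamma'$ are defined in Eq. (2). In the last two rows, regret plus overspending is $\Omega(\Gamma')$, respectively $\Omega(\Gamma)$, in the worst case for every algorithm.*

### 1.1. Related work

Mannor et al. (2009) showed that one cannot compete with an action that is feasible only over the whole horizon. Much subsequent work uses comparators that are feasible in every round. For these, Neely & Yu (2017) obtained $O(\sqrt T)$ bounds under Slater's condition. Sinha & Vaze (2024) removed that condition at the cost of a logarithm, even when every round is charged separately. Aggarwal (2026) controls the agent's largest overspending on a single interval under noisy feedback, again against per-round feasible comparators. Liakopoulos et al. (2019) introduced the intermediate $K$-benchmark and observed that it is not monotone in $K$. That observation is our starting point.

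The closest later work concerns a single hard budget for the whole horizon, with a null action and a bounded ratio of reward to cost. Braverman et al. (2025) obtain regret $\tilde O(\sqrt{KT})$ over the sliding-window benchmark for a fixed finite action set. They also use martingale rewards to prove a lower bound against comparators that change from window to window.

Braverman et al. (2026) prove the optimal bound $O((\sqrt T+D)\sqrt{\log F})$ for $F$ experts whose cumulative spending stays within $D$ of a schedule. The additive dependence on the spending deviation is due to them. So is the idea of optimizing primal and dual variables jointly in one potential, which our algorithm also uses. Their learner can be kept within $O(D)$ of the schedule, but this still allows an overrun of order $D$ in every window.

Our lower bounds are built from repeated spend-or-save dilemmas (Mannor et al., 2009; Immorlica et al., 2022). One of our instances uses an alternating spending pattern like the red and blue balls of Braverman et al. (2026). Exact sliding-window constraints on the learner appear in the linear bandit model of Hosseini et al. (2026). There, divisibility of the horizon by the window affects the offline optimum by at most the order of one window. We know of no earlier minimax rate involving two window lengths.

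### 1.2. Our contributions

Throughout, $1\le K\le W\le T$ and $T\ge2$. We write $n=\lfloor T/W\rfloor$ and $r=\min_{m\in\mathbb Z}|W-mK|\le K/2$, and we set
$$\Gamma=\sqrt T+\sqrt n\,\min\Big\{W,\;K+r\sqrt{\min\{d,n\}}\Big\},\qquad \Gamma'=\sqrt T+K\sqrt n+rn.\tag{2}$$

We show that $\Gamma$ is the minimax rate, up to $O(\log^2T)$, against comparators that satisfy both window rules. Against the unmodified $K$-benchmark the rate is $\Gamma'$. Three consequences stand out.

* If $K$ divides $W$, the rate is $\sqrt T+K\sqrt{T/W}$. Up to logarithms, the rolling budget then costs nothing once $W\ge K^2$.
* If $r$ is of order $K$ and $d\ge n$, then $\Gamma$ is of order $\sqrt T+\min\{KT/W,\sqrt{WT}\}$. The two expressions in COLD's guarantee reappear in a lower bound, with $W$ in place of $V$.
* In fixed dimension, $\Gamma$ is of order $\sqrt T+K\sqrt{T/W}$ for every $r$. The divisibility effect in $\Gamma$ is thus a cost of learning in high dimension. It arises even though the comparator satisfies the agent's own constraint.

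## 2. OCO with rolling budget constraints

### 2.1. Problem formulation and assumptions

The agent knows $\mathcal X,K,W,T$. In round $t$ it picks $x_t\in\mathcal X$ and then observes the functions $f_t$ and $g_t$. An *$L$-window* is a set of rounds $(a,a+L]\subseteq\{1,\dots,T\}$. We write $g_J=\sum_{t\in J}g_t$ and
$$\mathcal X_L=\{x\in\mathcal X:\ g_J(x)\le0\text{ for all $L$-windows }J\}.$$
Constants are normalized as follows.

**(A1)** $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $1$.

**(A2)** Each $f_t$ and $g_t$ is convex and $1$-Lipschitz on $\mathcal X$, and $|g_t|\le1$.

**(A3)** The comparator set $\mathcal B$ of Definition 2 is nonempty.

An *ad-placement instance* is the special case
$$0\in\mathcal X\subset\mathbb R_+^d,\qquad g_t(x)=\langle p_t,x\rangle-b,\qquad f_t(x)=-\langle v_t,x\rangle,$$
where $b>0$ and $0\le v_t\le p_t$ coordinatewise.

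### 2.2. Performance metric

**Definition 1 (Rolling residual).** Let
$$Ctr_W(T)=\max_{\mathcal I}\sum_{I\in\mathcal I}\sum_{t\in I}g_t(x_t),$$
where $\mathcal I$ ranges over all families of pairwise disjoint $W$-windows, including the empty family.

This quantity vanishes exactly when the constraints in (1) hold. Disjointness ensures that no expense is charged twice. At $W=1$ it equals $\sum_t[g_t(x_t)]^+$, and at $W=T$ it equals $[\sum_tg_t(x_t)]^+$. It therefore connects the two usual measures of violation.

**Definition 2 (Regret).** For a comparator set $\mathcal B$, let
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal B}\sum_{t=1}^Tf_t(u).$$
The *$K$-benchmark* uses $\mathcal B=\mathcal X_K$. The *$(K,W)$-benchmark* uses $\mathcal B=\mathcal X_K\cap\mathcal X_W$.

The two benchmarks agree when $K$ divides $W$. Otherwise the $K$-benchmark may break the rule imposed on the agent, and the $(K,W)$-benchmark is the fair comparison.

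**Example 1.** Take $\mathcal X=[0,1]$, $b=1/4$ and prices $1,0,1,0,\dots$. Then $\mathcal X_2=\mathcal X_4=[0,1/2]$, whereas $\mathcal X_3=[0,3/8]$.

## 3. The algorithm

Part of the agent's overspending in an unfinished window is harmless, because a feasible comparator has overspent too and must repay it. We record this amount as the comparator's *debt* and penalize only the agent's spending in excess of it.

The algorithm has one parameter, a *credit cap* $\kappa\in\{0,2r\}$. Put $\bar g_t=g_t-1/T$, so that $-2\le\bar g_t\le1$. Let $Y_t$ be the set of $x\in\mathcal X$ with $\bar g_J(x)\le0$ for all $K$-windows $J\subseteq(0,t]$. If $\kappa>0$, require the same for all $W$-windows in $(0,t]$. The sets $Y_t$ are convex and decrease with $t$.

A $W$-window $I=(a,a+W]$ is *open at $t$* if $a<t<a+W$. With $t'=a+K\lfloor(t-a)/K\rfloor$, its debt is
$$q_{I,t}(x)=\begin{cases}0,&t\le a,\\ \max\{\bar g_{(a,t']}(x),\,-\kappa\}+\bar g_{(t',t]}(x),&a<t<a+W,\\ 2r-\kappa,&t\ge a+W.\end{cases}\tag{3}$$
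Thus savings from completed $K$-windows are remembered only up to the amount $\kappa$.

Sort the $W$-windows into groups $\mathcal G_0,\dots,\mathcal G_{n-1}$ according to $\lfloor a/W\rfloor$. Each group has at most $W$ windows, and any two of them overlap. The windows that contain a given round come from at most two groups.

A *multiplier* is a vector $\lambda=(\lambda_I)\ge0$ with $\sum_{I\in\mathcal G_j}\lambda_I\le1$ for all $j$. Together with the leftover mass, it defines a probability vector for each group. Let $\mathrm{Ent}(\lambda)\in[0,n\ln(W+1)]$ be the sum of the entropies of these vectors.

Fix $x_0\in\mathcal X$. Let $\nu$ be the uniform probability measure on $\mathcal X$ within its affine hull, and set
$$\Lambda=\sqrt{T+n\ln(W+1)\,(8K^2+2\kappa^2d\ln T)}+n(2r-\kappa),\qquad \eta=\frac{\Lambda}{d\ln T},\qquad\delta=\frac{\Lambda}{n\ln(W+1)}.\tag{4}$$

The algorithm runs in phases. A phase starts after some round $t_0$ and uses a cautiousness parameter $V$, which weighs the loss as in COLD. For $t\ge t_0$, define
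$$S_{I,t}=\sum_{\tau\in I\cap(t_0,t]}\bar g_\tau(x_\tau),\qquad P_t=\sum_{j=0}^{n-1}\max_{I\in\mathcal G_j}[S_{I,t}]^+,$$
$$E_t(\lambda,x)=V\!\!\sum_{\tau\in(t_0,t]}\!\!\big(f_\tau(x_\tau)-f_\tau(x)\big)+\sum_I\lambda_I\big(S_{I,t}-q_{I,t}(x)\big)-\frac\Lambda2\|x-x_0\|^2,$$
$$\Phi_t(\lambda)=\eta\ln\int_{Y_t}e^{E_t(\lambda,x)/\eta}\,d\nu(x)+\delta\,\mathrm{Ent}(\lambda).$$

> **Debt-Adjusted Weights (DAW)**
>
> Start with $t_0=0$ and $V=\Lambda/\sqrt T$. For $t=1,\dots,T$:
> 1. Choose a multiplier $\lambda^*$ maximizing $\Phi_{t-1}$.
> 2. Play the mean $x_t$ of the probability measure on $Y_{t-1}$ proportional to $e^{E_{t-1}(\lambda^*,x)/\eta}d\nu(x)$.
> 3. Observe $f_t,g_t$. If $P_t\ge60\Lambda$, start a new phase with $t_0=t$ and $V$ halved.

DAW is meant to establish the achievable rate. We make no claim about its running time.

### 3.1. Properties of the debt

The analysis uses the window structure only through the following lemma.

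**Lemma 1 (Debt).** *For every $W$-window $I$ and round $t$:*

*(i) $q_{I,t}$ is convex. If $I$ is open at $t$, then on $Y_t$ it is the sum of a $K$-Lipschitz function and a function with values in $[-\kappa,0]$, and $|q_{I,t}|\le3K$.*

*(ii) On $Y_t$ we have $q_{I,t}\ge q_{I,t-1}+\mathbf 1\{t\in I\}\,\bar g_t$.*

*Proof.* (i) Convexity is clear from (3). The interval $(a,t']$ is a disjoint union of $K$-windows, so $\bar g_{(a,t']}\le0$ on $Y_t$. The interval $(t',t]$ has fewer than $K$ rounds, and $\kappa\le K$. The claims follow.

(ii) For $t\notin I$ there is equality. For $t\in I$, let $s=a+K\lfloor(t-1-a)/K\rfloor$. At a point of $Y_t$, put $A=\bar g_{(a,s]}\le0$ and $B=\bar g_{(s,t]}$. The right-hand side equals $\max\{A+B,\,B-\kappa\}$. There are three cases.

* If $t<a+W$ and $t-s<K$, this is exactly $q_{I,t}$.
* If $t<a+W$ and $t-s=K$, then $B\le0$. The right-hand side is thus at most $\max\{A+B,-\kappa\}=q_{I,t}$.
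* If $t=a+W$, then $t-s\in\{r,K-r\}$. So $(s,t]$ either has $r$ rounds or is the $K$-window $(t-K,t]$ with $r$ rounds removed. In both cases $B\le2r$. For $\kappa=0$, the right-hand side is $B\le 2r=q_{I,t}$. For $\kappa=2r>0$, we also have $A+B=\bar g_I\le0$, so the right-hand side is at most $0=q_{I,t}$. ∎

## 4. Performance analysis

**Proposition 1 (DAW performance).** *Assume (A1)–(A3), with $\mathcal B=\mathcal X_K$ if $\kappa=0$ and $\mathcal B=\mathcal X_K\cap\mathcal X_W$ if $\kappa>0$. On every sequence of functions, DAW satisfies*
$$R(T)\le20\sqrt T,\qquad Ctr_W(T)\le62\,\Lambda\log_2T.$$

**Proposition 2 (Lower bounds).** *Let $d\ge2$. For each value below there is a random ad-placement instance, with $b=1/4$ and deterministic prices, that satisfies (A1)–(A3) and on which every randomized algorithm has $\mathbb E[R(T)+Ctr_W(T)]$ at least that value:*

1. *$\sqrt T/12$;*
2. *$K\sqrt n/112$, if $K\ge4$;*
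3. *$\sqrt n\,\min\{W,\,r\sqrt{\min\{d,n\}}\}/600$, if $r\ge1$ and $d\ge3$;*
4. *$rn/8$, if $r\ge1$, for the $K$-benchmark.*

*Items 1–3 hold for both benchmarks. The bounds in items 1, 2 and 4 also hold for $d=1$, on instances with affine functions.*

In the ad-placement instances $g_t(0)=-1/4$ for all $t$. So for $d\ge2$, neither Slater's condition nor advance knowledge of the constraints removes these bounds.

**Theorem 1 (Minimax rate).** *There are absolute constants $c,C>0$ such that the following holds under (A1)–(A3), for all $d\ge1$ and all $1\le K\le W\le T$ with $T\ge2$.*

*(a) Over the $(K,W)$-benchmark, every randomized algorithm has an instance, fixed before play, on which*
$$\mathbb E[R(T)]+\mathbb E[Ctr_W(T)]\ge c\,\Gamma.$$
*A deterministic algorithm achieves $R(T)\le20\sqrt T$ and $Ctr_W(T)\le C\,\Gamma\log^2T$ on every instance.*

*(b) Over the $K$-benchmark, both statements hold with $\Gamma'$ in place of $\Gamma$.*

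**Corollary 1 (Regimes).**

*(a) If $W=T$, then $\Gamma'=\Theta(\sqrt T+K)$.*

*(b) If $K$ divides $W$, then $\Gamma=\Gamma'=\Theta(\sqrt T+K\sqrt{T/W})$.*

*(c) If $r\ge K/3$ and $d\ge n$, then $\Gamma=\Theta(\sqrt T+\min\{KT/W,\sqrt{WT}\})$.*

*(d) If $K\ge2$, the maximum of $\Gamma$ over $W$ and $d$ is $\Theta(K^{1/3}T^{2/3})$.*

Part (a) is the problem of Liakopoulos et al. (2019), and shows how far their bounds can be lowered. Part (d) shows that their balanced rate is the right order for the hardest rolling budget. We do not assert that COLD itself controls $Ctr_W$ for $W<T$.

In ad placement, the residual can be removed entirely.

**Corollary 2 (Hard rolling budgets).** *Consider ad-placement instances satisfying (A1)–(A2), with $d\ge2$, in which $p_t$ is shown before $x_t$ is chosen. Among algorithms that never overspend on any $W$-window, the minimax regret over the $(K,W)$-benchmark is $\Omega(\Gamma)$ and $O(\Gamma\log^2T)$.*

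### 4.1. Outline of the proofs

Complete proofs are in the appendix.

**Upper bound.** A change in the multiplier moves the primal weights, by an amount governed by the variance of the debts. The quadratic term controls the variance of their Lipschitz part, independently of $d$. The cap $\kappa$ controls the variance of the rest, and only this part brings in the dimension. The entropy term absorbs both, so the potential grows at a rate that involves neither $K$ nor $\kappa$. Forgetting all savings gives the term $rn$, remembering them gives $r\sqrt{nd}$, and ignoring $K$ gives $W\sqrt n$.

**Lower bound.** Busy periods of $W$ rounds alternate with idle ones. Near the end of each busy period, a fair coin decides whether spending is valuable. The agent has by then committed its earlier spending, and it gains nothing in expectation. A comparator chosen in hindsight gains by correlating its spending with the coins.

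Two alternating comparators yield $K\sqrt n$ in this way. When $r>0$, a $K$-periodic price pattern makes the $W$-rule strictly tighter than the $K$-rule. Comparators can use the resulting slack in the $K$-rule to shift spending between the two halves of a period. Each additional pair of coordinates lets them do so independently on another set of periods.

## 5. Illustration of the rates

Table 2 evaluates Eq. (2) at $K=T^{1/4}$.

| Order of $W$ | $T^{1/4}$ | $T^{3/8}$ | $T^{1/2}$ | $T^{5/8}$ | $T^{3/4}$ |
|---|---|---|---|---|---|
| $r=0$, or $d$ fixed | $T^{5/8}$ | $T^{9/16}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| $r=\lfloor K/2\rfloor$ and $d\ge n$ | $T^{5/8}$ | $T^{11/16}$ | $T^{3/4}$ | $T^{5/8}$ | $T^{1/2}$ |

*Table 2. Order of $\Gamma$ for $K=T^{1/4}$.*

In the first row, longer windows never make the problem harder. In the second row they do, until $W$ reaches $\sqrt T$. In the middle column, passing from $W=K^2$ to $W=K^2+\lfloor K/2\rfloor$ multiplies the rate by order $T^{1/4}$.

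## 6. Conclusion

We have determined the minimax rate over the $K$-benchmark for an agent with a rolling budget, up to $O(\log^2T)$, in all four parameters $K,W,T,d$. The non-monotonicity of the $K$-benchmark has a polynomial cost in high dimension, even against comparators that obey the agent's own rule. The exact logarithmic factors remain open. So do a first-order algorithm with the same guarantees and the rate for comparators that satisfy three or more window rules.

## 7. Appendix with proofs

Besides Pinsker's inequality, we use two standard facts.

**(F1)** (Brascamp & Lieb, 1976.) Let a probability measure on a convex body have density proportional to $e^{-U}$, where $U-\frac\alpha2\|\cdot\|^2$ is convex and $\alpha>0$. Then every $L$-Lipschitz function has variance at most $L^2/\alpha$.

**(F2)** (Szarek, 1976.) Independent uniform signs satisfy $\mathbb E|\varepsilon_1+\dots+\varepsilon_m|\ge\sqrt{m/2}$.

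### 7.1. Proof of Proposition 1

By (4), $\Lambda\ge\max\{\sqrt T,\,2K,\,n(2r-\kappa)\}$.

Fix $u\in\mathcal B$. As in the usual analysis of continuous exponential weights (Hazan et al., 2007), consider the shrunken copy $U=(1-1/T)u+\mathcal X/T$. Every $x\in U$ is within $1/T$ of $u$, so $\bar g_t(x)\le g_t(u)$ for all $t$. Hence
$$U\subseteq Y_T,\qquad\nu(U)\ge T^{-d}.\tag{5}$$
In particular, the measures used by DAW are well defined.

#### 7.1.1. Growth of the potential

**Lemma 2.** *Within a phase, $\max_\lambda\Phi_t(\lambda)\le\max_\lambda\Phi_{t-1}(\lambda)+(V+2)^2/\Lambda$.*

*Proof.* Let $\lambda^*$ be the multiplier chosen in round $t$, and let $\lambda$ be any multiplier. Define
$$\ell(x)=V\big(f_t(x_t)-f_t(x)\big)+\Big(\sum_{I\ni t}\lambda_I\Big)\big(g_t(x_t)-g_t(x)\big),\qquad y(x)=\sum_I(\lambda_I-\lambda_I^*)\big(S_{I,t-1}-q_{I,t-1}(x)\big).$$
The function $\ell$ is concave and $(V+2)$-Lipschitz, and $\ell(x_t)=0$. For $\theta\in[0,1]$, let
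$$\phi(\theta)=\eta\ln\int_{Y_{t-1}}\exp\Big(\frac{E_{t-1}(\lambda^*,x)+\theta\,(y(x)+\ell(x))}{\eta}\Big)d\nu(x),$$
and let $\mu_\theta$ be the probability measure proportional to the integrand.

Lemma 1(ii) gives $E_t(\lambda,\cdot)\le E_{t-1}(\lambda^*,\cdot)+y+\ell$ on $Y_t$. Since $Y_t\subseteq Y_{t-1}$,
$$\Phi_t(\lambda)\le\phi(1)+\delta\,\mathrm{Ent}(\lambda).\tag{6}$$

*First-order term.* We have $\phi'(0)=\mathbb E_{\mu_0}[y+\ell]$. The mean of $\mu_0$ is $x_t$, so $\mathbb E_{\mu_0}\ell\le0$ by Jensen's inequality. The entropy has infinite inward slope at the boundary, so $\lambda^*$ is an interior maximizer and $\nabla\Phi_{t-1}(\lambda^*)=0$. Therefore
$$\phi'(0)\le\mathbb E_{\mu_0}y=-\delta\,\langle\nabla\mathrm{Ent}(\lambda^*),\lambda-\lambda^*\rangle.\tag{7}$$

*Second-order term.* We have $\phi''(\theta)=\mathrm{Var}_{\mu_\theta}(y+\ell)/\eta$. The numerator in the exponent of $\mu_\theta$ equals $E_{t-1}((1-\theta)\lambda^*+\theta\lambda,x)+\theta\ell(x)$, which is $\Lambda$-strongly concave in $x$. So (F1) applies with $\alpha=\Lambda/\eta$, and it gives $\mathrm{Var}(\ell)\le(V+2)^2\eta/\Lambda$.

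By (F1) and Lemma 1(i), the debt of a window open at $t-1$ has standard deviation at most
$$\sigma=K\sqrt{\eta/\Lambda}+\kappa/2.$$
All other debts are constant in $x$. Put $\Delta_j=\sum_{I\in\mathcal G_j}|\lambda_I-\lambda_I^*|$ and $\Delta^2=\sum_j\Delta_j^2$. The open windows lie in at most two groups, so $\mathrm{Var}(y)\le2\sigma^2\Delta^2$. By (4),
$$\frac{4\sigma^2}{\eta}\le\frac{8K^2+2\kappa^2d\ln T}{\Lambda}\le\delta.$$
Using $\mathrm{Var}(y+\ell)\le2\mathrm{Var}(y)+2\mathrm{Var}(\ell)$, we obtain
$$\phi''(\theta)\le\delta\Delta^2+2(V+2)^2/\Lambda.\tag{8}$$

*Combining the terms.* Pinsker's inequality, applied in each group, gives
$$\mathrm{Ent}(\lambda)\le\mathrm{Ent}(\lambda^*)+\langle\nabla\mathrm{Ent}(\lambda^*),\lambda-\lambda^*\rangle-\Delta^2/2.\tag{9}$$
Apply Taylor's formula to $\phi(1)$ in (6) and insert (7)–(9). The linear terms cancel, and so do the terms in $\Delta^2$. What remains is $\Phi_t(\lambda)\le\Phi_{t-1}(\lambda^*)+(V+2)^2/\Lambda$. ∎

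#### 7.1.2. Regret and residual

**Lemma 3.** *In every round $t$ of a phase, the quantity $\rho_t=\sum_{\tau\in(t_0,t]}(f_\tau(x_\tau)-f_\tau(u))$ satisfies $V\rho_t+P_t\le20\Lambda$.*

*Proof.* Open windows carry total weight at most $2$, and the other debts are nonnegative. Lemma 1(i) thus gives $\max\Phi_{t_0}\le6K+\Lambda$. Since $V+2\le3\Lambda/\sqrt T$, Lemma 2 gives
$$\max\Phi_t\le6K+10\Lambda.$$

For a lower bound, choose a multiplier $\lambda$ with entries in $\{0,1\}$ such that $\sum_I\lambda_IS_{I,t}=P_t$. For $x\in U$, the Lipschitz property and Lemma 1(i) give
$$E_t(\lambda,x)\ge V(\rho_t-1)+P_t-6K-n(2r-\kappa)-\Lambda/2.$$
By (5), $\Phi_t(\lambda)$ is at least this quantity minus $\eta d\ln T=\Lambda$. Hence
$$V\rho_t+P_t\le12K+V+n(2r-\kappa)+11.5\,\Lambda\le20\Lambda.\qquad∎$$

Number the phases $i=0,1,\dots$, so that $V_i=2^{-i}\Lambda/\sqrt T$. By Lemma 3, the regret of phase $i$ against $u$ is at most $20\Lambda/V_i$. If the phase is ended by step 3, its regret is at most
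$$-40\Lambda/V_i=-20\Lambda/V_{i+1}.$$

If there is only one phase, the total regret is at most $20\sqrt T$. Otherwise, the last two phases together have nonpositive regret, and so does every earlier phase. Since $u\in\mathcal B$ was arbitrary, $R(T)\le20\sqrt T$.

The regret of a phase is at least $-T$. Phase $i$ can therefore be ended only if $40\cdot2^i\sqrt T\le T$, so there are at most $\log_2T$ phases. The quantity $P_t$ increases by at most $2$ per round, so it never exceeds $61\Lambda$.

A family of disjoint $W$-windows contains at most one window of each group. The sum of $\bar g_t(x_t)$ over the family is thus at most the sum of the final values of $P_t$ over all phases. Replacing $\bar g_t$ by $g_t$ adds at most $1$. Hence $Ctr_W(T)\le61\Lambda\log_2T+1\le62\Lambda\log_2T$. ∎

### 7.2. Proof of Proposition 2

Instances in fewer than $d$ dimensions are padded with zero coordinates. All instances have $b=1/4$.

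#### 7.2.1. The standard term (item 1)

Let $\mathcal X=\{x\in\mathbb R^2_+:x^1+x^2\le1/2\}$ and $p_t=(1/2,1/2)$. Let $f_t(x)=-x^{i_t}/2$, with $i_t$ independent and uniform on $\{1,2\}$. Every action is feasible in every round.

The agent's expected reward is at most $T/8$. By (F2), the better of $(1/2,0)$ and $(0,1/2)$ earns at least $T/8+\sqrt{T/2}/8$ in expectation. This proves item 1. For $d=1$, restrict $\mathcal X$ to the segment between these two points.

#### 7.2.2. A common template

Let $N=\lceil n/2\rceil$. The *busy periods* are the $W$-windows $B_j=(2(j-1)W,\,(2j-1)W]$ for $j=1,\dots,N$. All other rounds are *idle* and have $p_t=v_t=0$.

**Lemma 4.** *Let $L\in\{K,W\}$. If $g_J(u)\le0$ for every $L$-window $J$ contained in a busy period, then $u\in\mathcal X_L$.*

*Proof.* An $L$-window meets at most one busy period. If it meets none, its sum is negative. Otherwise, slide it the least distance needed to place it inside that period. It keeps all its busy rounds. It trades idle rounds, where $g_t=-1/4$, for busy rounds, where $g_t\ge-1/4$. So its sum does not decrease. ∎

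Split each busy period into a *head* and a following *tail*, at a point to be specified. Draw independent fair bits $\xi_1,\dots,\xi_N$, and put $\varepsilon_j=1-2\xi_j$. Set $v_t=p_t/2$ in every head, and $v_t=\xi_jp_t$ in the tail of $B_j$. Let $H_j(u)$ be the sum of $g_t(u)$ over the head of $B_j$.

**Lemma 5.** *Let $\mathcal U\subseteq\mathcal B$ be a finite nonempty set with $g_{B_j}(u)=0$ for all $u\in\mathcal U$ and all $j$. Then every algorithm satisfies*
$$\mathbb E[R(T)+Ctr_W(T)]\ge\frac12\,\mathbb E\max_{u\in\mathcal U}\sum_{j=1}^N\varepsilon_jH_j(u).$$

*Proof.* Up to terms that do not depend on the action, $f_t$ equals $-g_t/2$ in a head and $-\xi_jg_t$ in the tail of $B_j$. Those terms cancel in the regret, so we drop them.

Let $\alpha_j$ and $\beta_j$ be the sums of $g_t(x_t)$ over the head and the tail of $B_j$. The busy periods are disjoint $W$-windows, so $Ctr_W(T)\ge\sum_j[\alpha_j+\beta_j]^+$. The agent's loss plus overspending in $B_j$ is
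$$-\frac{\alpha_j}2-\xi_j\beta_j+[\alpha_j+\beta_j]^+\ \ge\ -\frac{\alpha_j}2-\xi_j\beta_j+\xi_j(\alpha_j+\beta_j)\ =\ -\frac{\varepsilon_j\alpha_j}2.$$
The right-hand side has mean zero, because $\alpha_j$ is independent of $\xi_j$.

The loss of $u\in\mathcal U$ in $B_j$ is $-H_j(u)/2+\xi_jH_j(u)=-\varepsilon_jH_j(u)/2$. Summing over $j$ and choosing the best $u$ proves the claim. ∎

Write $W=mK+\omega$ with $m\ge1$ and $0\le\omega<K$, so that $r=\min\{\omega,K-\omega\}$. A *pattern* is a vector in $\{-1,0,1\}^K$ with zero sum. We repeat it periodically from the start of each busy period and write $e_t$ for its value in round $t$. It then sums to zero on every $K$-window inside a busy period.

#### 7.2.3. Two alternating comparators (item 2)

Let $s=\lfloor K/4\rfloor\ge K/7$. One of the ranges $\{1,\dots,\omega\}$ and $\{\omega+1,\dots,K\}$ has at least $2s$ positions. Let the pattern be $+1$ on the first $s$ positions of that range, $-1$ on the next $s$, and $0$ elsewhere.

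A busy period then contains only complete pairs of runs, so $e_t$ sums to zero over it. Let the tail begin where the last run of $-1$'s begins. The sum of $e_t$ over the head is then $s$.

Take $\mathcal X=[0,1/2]^2$, and in busy rounds take
$$p_t=\Big(\frac{1+e_t}2,\ \frac{1-e_t}2\Big).$$
Assumptions (A1) and (A2) hold. The actions $u^+=(1/2,0)$ and $u^-=(0,1/2)$ satisfy $g_t(u^\pm)=\pm e_t/4$ in busy rounds. By Lemma 4, both lie in $\mathcal X_K\cap\mathcal X_W$. Moreover $g_{B_j}(u^\pm)=0$ and $H_j(u^\pm)=\pm s/4$.

Lemma 5 and (F2) now give the lower bound
$$\frac s8\sqrt{N/2}\ \ge\ \frac{K\sqrt n}{112}.$$
For $d=1$, restrict $\mathcal X$ to the segment between $u^+$ and $u^-$.

#### 7.2.4. The divisibility term (items 3 and 4)

Let $r\ge1$. Take the pattern that is $+1$ on the first $r$ positions, $-1$ on the last $r$, and $0$ elsewhere. Since $r\le\omega\le K-r$,
$$\sum_{t\in B_j}e_t=r.\tag{10}$$

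**Item 3.** Set
$$k=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,N\Big\},\qquad a=\frac1{2\sqrt k},\qquad h=\Big\lfloor\frac W2\Big\rfloor,\qquad\zeta=\min\Big\{\frac r{8W},\frac a2\Big\},\qquad\gamma=\frac{\zeta(W-h)}r.$$
Then $k\ge\min\{d,n\}/4$, $h\ge W/3$, $\zeta\le1/16$ and $\gamma\le1/8$.

Let $\mathcal X=[0,1/2]\times[0,a]^{2k}$, which has squared diameter $3/4$. The first coordinate is a *base site*, and the others form $k$ pairs of sites. Assign the busy periods to the pairs cyclically. During $B_j$ the prices are as follows.

* The base site has price $1/2+2\gamma e_t-2\zeta$, which lies in $[1/8,3/4]$.
* The first site of the assigned pair has price $\zeta/a\le1/2$ in the first $h$ rounds.
* The second site of that pair has price $\zeta/a$ in the last $h$ rounds. These rounds form the tail.
* All other prices are zero.

Thus $\|p_t\|^2\le9/16+1/4<1$ and $|g_t|\le1$, so (A1) and (A2) hold.

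Let $\mathcal U$ consist of the $2^k$ actions whose base coordinate is $1/2$ and which, in each pair, have one coordinate equal to $a$ and the other equal to $0$. For $u\in\mathcal U$ and $t\in B_j$,
$$g_t(u)=\gamma e_t-\zeta+\zeta\,\chi_t(u),$$
where $\chi_t(u)\in\{0,1\}$ indicates the $h$ rounds in which the site that $u$ uses in the assigned pair has a positive price.

Since $g_t(u)\le\gamma e_t$, every $K$-window inside $B_j$ has nonpositive sum. By (10),
$$g_{B_j}(u)=\gamma r-\zeta W+\zeta h=0.$$
Lemma 4 gives $\mathcal U\subseteq\mathcal X_K\cap\mathcal X_W$, so Lemma 5 applies.

The head sum $H_j(u)$ is a constant independent of $u$, plus $\zeta h$ if $u$ uses the first site of the assigned pair. The constant contributes nothing in expectation. The choices in different pairs can be optimized separately. Pair $i$ is assigned a set $J_i$ of at least $\lfloor N/k\rfloor\ge N/(2k)$ periods. By (F2),
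$$\frac12\,\mathbb E\max_{u\in\mathcal U}\sum_j\varepsilon_jH_j(u)=\frac{\zeta h}2\sum_{i=1}^k\mathbb E\Big[\sum_{j\in J_i}\varepsilon_j\Big]^+\ge\frac{\zeta h}8\sqrt{kN}\ge\frac{\sqrt N}{24}\min\Big\{\frac{r\sqrt k}8,\frac W4\Big\}.$$
The bounds $N\ge n/2$ and $k\ge\min\{d,n\}/4$ now give item 3.

**Item 4.** Let $\mathcal X=[0,1/2]$, and let $v_t=p_t=(1+e_t)/2$ in busy rounds. The action $u=1/2$ has $g_t(u)=e_t/4$ in those rounds, so $u\in\mathcal X_K$ by Lemma 4.

Let $Z_j=\sum_{t\in B_j}g_t(x_t)$. By (10), the regret against $u$ in $B_j$ is $r/4-Z_j$. Hence
$$R(T)+Ctr_W(T)\ge\sum_{j=1}^N\big(r/4-Z_j+[Z_j]^+\big)\ge rn/8.\qquad∎$$

### 7.3. Proof of Theorem 1

**Lower bounds.** We have
$$\Gamma\le\sqrt T+K\sqrt n+\sqrt n\,\min\{W,\,r\sqrt{\min\{d,n\}}\}.$$
Items 1–3 of Proposition 2 cover these three terms up to constants. The excluded cases cause no loss:

* if $K<4$, the second term is at most $3\sqrt T$;
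* if $r=0$ or $d\le2$, the third term is at most the second.

So one of the constructions gives an expected value of at least $c\,\Gamma$. Some realization of its coins attains at least this expectation, and that realization is the required fixed instance. For $\Gamma'$, use items 1, 2 and 4 in the same way.

**Upper bounds.** Apply Proposition 1 in three ways.

| Version of DAW | Comparator set | Upper bound on $\Lambda$, up to $O(\log T)$ |
|---|---|---|
| $\kappa=0$ | $\mathcal X_K$ | $\sqrt T+K\sqrt n+rn$ |
| $\kappa=2r$ | $\mathcal X_K\cap\mathcal X_W$ | $\sqrt T+K\sqrt n+r\sqrt{nd}$ |
| $K$ replaced by $W$, so that $r=\kappa=0$ | $\mathcal X_W$ | $\sqrt T+W\sqrt n$ |

The first version proves (b). All three comparator sets contain $\mathcal X_K\cap\mathcal X_W$, and the smallest entry in the last column equals $\Gamma$. Running the corresponding version proves (a). ∎

### 7.4. Proofs of the corollaries

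**Corollary 1.** Parts (a)–(c) follow by substitution in (2), using $T/(2W)\le n\le T/W$ and $r\le K/2$.

For (d), every $W$ and $d$ satisfy
$$\Gamma\le\sqrt T+\min\{\sqrt{WT},\ \tfrac32KT/W\}=O(K^{1/3}T^{2/3}).$$
For the reverse inequality, suppose first that $K\le T/2$. Put $W_0=K^{2/3}T^{1/3}$ and $W=K\lfloor W_0/K\rfloor+\lfloor K/2\rfloor$. Then $K\le W$ and $W_0/2\le W\le3W_0/2\le T$, and $r=\lfloor K/2\rfloor\ge K/3$. Part (c) gives $\Gamma=\Omega(K^{1/3}T^{2/3})$ for $d\ge n$. If $K>T/2$, then $\Gamma\ge K=\Omega(T)$ for every $W$. ∎

**Corollary 2.** The instances of Proposition 2 have deterministic prices, and an algorithm that never overspends has $Ctr_W(T)=0$. This gives the lower bound.

For the upper bound, simulate the algorithm of Theorem 1(a), and call its actions $x_t$ the *plan*. Play $\theta_tx_t$, where $\theta_t\in[0,1]$ is the largest value that keeps actual spending in the rounds $(t-W,t]\cap(0,T]$ at most $bW$. Prices are nonnegative, so by induction $\theta_t=0$ is always allowed. No $W$-window is therefore overspent.

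Let $z_t=(1-\theta_t)\langle p_t,x_t\rangle$ be the spending that is cut. Since $v_t\le p_t$, the extra loss in round $t$ is at most $z_t$. It remains to bound $\sum_tz_t$ by the plan's residual.

If $z_t>0$ and $t\ge W$, then actual spending in $(t-W,t]$ is exactly $bW$. Hence
$$\sum_{\tau\in(t-W,t]}z_\tau=\sum_{\tau\in(t-W,t]}g_\tau(x_\tau).$$
Take the last such $t$, record the window $(t-W,t]$, and repeat on the rounds before that window. The recorded windows are disjoint, so the cuts inside them total at most the plan's $Ctr_W(T)$.

If any cuts remain, let $t<W$ be the round of the last one. Planned spending in $(0,W]$ is at least planned spending in $(0,t]$, which equals $bW+\sum_{\tau\le t}z_\tau$. These cuts therefore also total at most the plan's $Ctr_W(T)$.

The regret is thus at most $20\sqrt T+2\,Ctr_W(T)=O(\Gamma\log^2T)$. ∎
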